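# PhaseLift recovers all bandlimited signals from finitely many Gabor frequency bins exactly when three of the bins are equally spaced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Gabor magnitudes be sampled at twice the Nyquist rate in a finite set Ω of frequency bins. Any two bins are known to determine a bandlimited signal up to global phase. We show that convex recovery obeys a different, arithmetic law: trace minimisation (PhaseLift) recovers all signals of all bandwidths if and only if Ω contains a three-term arithmetic progression. More generally, it recovers all bandlimited positive operators of rank at most $r$ if and only if $r$ is less than the inertia bound of a graph which records the midpoints of the bins. In that case, no other positive trace class operator of the same bandwidth fits the samples. When the product of the bandwidth and the diameter of Ω is small enough, any $2r+1$ bins suffice. Finally, replacing the trace by the energy in one unmeasured bin gives exact convex recovery from $2r$ equally spaced bins, and hence from any two bins when $r=1$.

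**Keywords:** Phase retrieval, Gabor transform, PhaseLift, mixed states, arithmetic progressions, inertia bound

**MSC Classification:** 94A12, 30D15, 90C22, 05C50

## 1 Introduction

### 1.1 Foreword: uniqueness and convex recovery in finite dimensions

A vector $\mathbf x\in\mathbb C^L$ is determined up to global phase by $4L-4$ generic measurements $|(\mathbf x,\boldsymbol\phi_m)|^2$ [1]. Such a statement offers no way of finding $\mathbf x$. The standard convex method is PhaseLift [2]: the measurements are linear in $\mathbf x\mathbf x^*$, and one minimises the trace over all positive semidefinite matrices which reproduce them. For random measurements, this succeeds with high probability [2–4].

Sometimes $\mathbf x\mathbf x^*$ is the only positive semidefinite matrix which fits the data. In quantum tomography, one then says that the pure state is determined among all states. This holds for every positive semidefinite matrix of rank at most $r$ precisely when each non-zero Hermitian matrix annihilated by the measurements has more than $r$ negative eigenvalues. Measurements have been designed to meet this criterion [5, 6]. The criterion is hard to check for measurements which are given in advance.

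**Question 1** Within a given family of structured measurements, which members allow PhaseLift to recover every signal?

We answer this question for a family of measurements in infinite dimensions.

### 1.2 Gabor phase retrieval: earlier work and new results

The *Gabor transform* of $f\in L^2(\mathbb R)$ is

$$\mathcal Gf(x,\omega)=2^{1/4}\int_{\mathbb R}f(t)e^{-\pi(t-x)^2}e^{-2\pi it\omega}\,dt .$$

For $B>0$, let $\mathrm{PW}_B$ be the space of $f\in L^2(\mathbb R)$ whose Fourier transform $\hat f(\xi)=\int f(t)e^{-2\pi it\xi}dt$ vanishes outside $[-B,B]$. Throughout, $\Omega\subset\mathbb R$ is a finite non-empty set of *bins*, and

$$\Lambda=\frac{\mathbb Z}{4B}\times\Omega .$$

Improving on results which use infinitely many bins [8], Wellershoff proved the following.

**Theorem 1** (Cf. Theorem 3 in [7]) *If $|\Omega|\ge2$, then any $f,g\in\mathrm{PW}_B$ with $|\mathcal Gf|=|\mathcal Gg|$ on $\Lambda$ agree up to global phase.*

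To lift the problem, call a positive trace class operator $\rho$ on $\mathrm{PW}_B$ a *state*. We do not normalise the trace. Write $\rho=\sum_jf_j\otimes f_j$, where $f\otimes f=\langle\cdot,f\rangle f$. The *spectrogram*

$$S_\rho=\sum_j|\mathcal Gf_j|^2$$

is independent of the decomposition and linear in $\rho$. Non-zero signals up to global phase are the states of rank one. States of higher rank model partially coherent measurements, for instance in ptychography [9]. Consider the convex set

$$\mathcal C(\rho)=\{\sigma \text{ a state on }\mathrm{PW}_B:\ S_\sigma=S_\rho\text{ on }\Lambda\},$$

whose members may have infinite rank. We say that *PhaseLift recovers* $\rho$ if $\rho$ is the only minimiser of the trace on $\mathcal C(\rho)$.

**Question 2** For which $\Omega$ does PhaseLift recover every bandlimited signal?

Semidefinite programmes have been analysed for discrete short-time Fourier magnitudes of non-vanishing vectors [10]. They also yield approximate reconstructions from Gabor magnitudes under a connectivity condition [11]. Uniqueness theorems such as Theorem 1, or the recent result for $L^2(\mathbb R^d)$ in [12], compare a signal only with other signals. We know of no earlier exact convex recovery theorem which covers all of $\mathrm{PW}_B$ with finitely many bins.

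**Theorem 2** (Main result for signals; cf. Corollary 11) *PhaseLift recovers $f\otimes f$ for all $B>0$ and all $f\in\mathrm{PW}_B$ if and only if $\Omega$ contains three distinct bins in arithmetic progression. In that case, $\mathcal C(f\otimes f)=\{f\otimes f\}$.*

Thus $\{0,1,2\}$ works for every bandwidth. The set $\{1,2,4,\dots,2^n\}$ does not, however large $n$ is, and neither does a generic finite set. This reverses the usual role of arithmetic structure: in $L^2(\mathbb R)$, equally spaced lines destroy uniqueness [13], while incommensurable spacings restore it [14].

For higher rank, call a Hermitian matrix $M=(M_{ab})_{a,b\in\Omega}$ *admissible* if

$$M_{ab}=0\qquad\text{whenever}\qquad\frac{a+b}2\in\Omega .$$

In particular, its diagonal vanishes. Let $\iota(\Omega)$ be the least number of non-positive eigenvalues, counted with multiplicity, of an admissible matrix. This is the Hermitian form of Cvetković's *inertia bound* (see [15]) for the graph which joins two bins when their midpoint is not a bin.

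**Theorem 3** (Main result; cf. Theorem 10) *PhaseLift recovers all states of rank at most $r$, for all $B>0$, if and only if $r<\iota(\Omega)$.*

Two further results show what changes when the bandwidth is fixed or the objective is altered.

- Any $2r+1$ bins in an interval of length $c_r/B$ determine every state of rank at most $r$ among all states on $\mathrm{PW}_B$. Here $c_r>0$ depends only on $r$. No set of $2r$ bins does so, for any $B$ (Theorem 12).
- With $2r$ equally spaced bins, such a state is nevertheless the only member of $\mathcal C(\rho)$ with least energy in the next bin (Theorem 13). For $r=1$, this inverts the fourfold redundant measurements of Theorem 1 by a convex programme, for every bandlimited signal.

Whenever one of these programmes recovers a state, its solutions for noisy data converge to that state as the noise tends to zero (Corollary 14).

Several ingredients have precedents. The analytic continuation of magnitudes from horizontal lines is used in [7, 14, 16], and eigenvalue counting in [5, 6]. Semidefinite recovery of two finite signals from their auto- and cross-correlations is studied in [17]. Finite sets on which a polarised equation vanishes obstruct Hermitian sums of squares [18], and equally spaced bins produce such sets. The new point is that a single $|\Omega|\times|\Omega|$ matrix problem captures the whole infinite-dimensional problem, in both directions.

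## 2 Preliminaries

We write $D(z,R)$ for the open disc with centre $z$ and radius $R$, and regard elements of $\mathrm{PW}_B$ as entire functions.

### 2.1 The relation between spectrograms and positive kernels

Define

$$\mathcal Uf(z)=2^{1/4}\int_{\mathbb R}\hat f(\xi)e^{-\pi\xi^2}e^{-2\pi i\xi z}\,d\xi .\tag{1}$$

The map $\mathcal U$ is bounded and invertible on each $\mathrm{PW}_B$. Plancherel's theorem gives

$$|\mathcal Gf(x,\omega)|=e^{-\pi\omega^2}|\mathcal Uf(-x+i\omega)|.$$

For a state $\rho=\sum_jf_j\otimes f_j$, we call $F_j=\mathcal Uf_j$ its *components* and set

$$K_\rho(z,w)=\sum_jF_j(z)\overline{F_j(w)} .$$

We can choose exactly $\operatorname{rank}\rho$ components. The function $K_\rho$ is the kernel of $\mathcal U\rho\,\mathcal U^*$, so it determines $\rho$. Moreover,

$$S_\rho(-x,\omega)=e^{-2\pi\omega^2}K_\rho(x+i\omega,x+i\omega).\tag{2}$$

**Lemma 4** *If $\sigma\in\mathcal C(\rho)$, then $K_\sigma(z,w)=K_\rho(z,w)$ whenever $z-\bar w\in2i\Omega$.*

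*Proof* Fix $\omega\in\Omega$. Each function $\zeta\mapsto F_j(\zeta+i\omega)\overline{F_j(\bar\zeta+i\omega)}$ lies in $\mathrm{PW}_{2B}$ and has norm at most $C\|f_j\|^2$, with $C=C(B,\omega)$. The same holds for the components of $\sigma$. Hence

$$\zeta\mapsto(K_\sigma-K_\rho)(\zeta+i\omega,\bar\zeta+i\omega)$$

lies in $\mathrm{PW}_{2B}$. By (2), it vanishes on $\mathbb Z/(4B)$. By the sampling theorem, it vanishes identically. □

### 2.2 Determinants of vertical translates

Let $H_1,\dots,H_m$ be linearly independent entire functions. Their Wronskians $W_j=W(H_1,\dots,H_j)$ are not identically zero. With $W_0=1$, put

$$\alpha_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}},\qquad \mathcal L_j=(\partial-\alpha_j)\cdots(\partial-\alpha_1),\qquad\mathcal L_0=\mathrm{id}.\tag{3}$$

Frobenius's classical factorisation states that $\mathcal L_jG=W(H_1,\dots,H_j,G)/W_j$. In particular, $\mathcal L_m$ annihilates the span of $H_1,\dots,H_m$.

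**Lemma 5** *Let $H_1,\dots,H_m\in\mathrm{PW}_B$ be linearly independent and let $y_1,\dots,y_m\in\mathbb R$ be distinct. Then $z\mapsto\det(H_j(z+iy_k))_{j,k}$ is not identically zero.*

*Proof* Each $W=W_j$ has exponential type and is bounded on $\mathbb R$. In the upper half-plane, it is therefore the product of an outer function, a Blaschke product with zeros $z_k$, and a factor $e^{i\lambda z}$ with $\lambda=\lambda_j\in\mathbb R$ (see [19]). Here

$$\int_{\mathbb R}\frac{|\log|W(t)||}{1+t^2}\,dt+\sum_k\frac{\operatorname{Im}z_k}{1+|z_k|^2}<\infty .$$

Logarithmic differentiation gives

$$\frac{W'(z)}{W(z)}-i\lambda=\frac1{\pi i}\int_{\mathbb R}\frac{\log|W(t)|}{(t-z)^2}\,dt+\sum_k\frac{2i\operatorname{Im}z_k}{(z-z_k)(z-\bar z_k)} .$$

The area mean of $|W'/W-i\lambda|$ over $D(2iT,T)$ is thus at most

$$C\int_{\mathbb R}\frac{|\log|W(t)||}{T^2+t^2}\,dt+C\sum_k\frac{\operatorname{Im}z_k}{T^2+|z_k|^2}.$$

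This tends to zero as $T\to\infty$, by dominated convergence.

Fix $R>\max_k|y_k|$. For large $T$, a fixed proportion of $D(2iT,T)$ can be filled with disjoint discs of radius $R+1$. So there are points $\zeta_n$ with

$$\sum_{j=1}^m\int_{D(\zeta_n,R+1)}\Big|\frac{W_j'}{W_j}-i\lambda_j\Big|\,dA\to0 .$$

If $W_j$ had a zero in $D(\zeta_n,R)$, the argument principle on the circles with radii between $R$ and $R+1$ would make the $j$-th integral at least $2\pi$. For large $n$, there is therefore no such zero. It follows that $(W_j'/W_j)(\zeta_n+\cdot)\to i\lambda_j$ locally uniformly on $D(0,R)$. The coefficients of $\mathcal L_m$, translated by $\zeta_n$, then converge locally uniformly to those of $\prod_j(\partial-i\mu_j)$, for certain real $\mu_j$.

Suppose that the determinant vanishes identically. Then there are non-zero linear combinations $u_n$ of the $H_j(\zeta_n+\cdot)$ which vanish at $iy_1,\dots,iy_m$. Normalise $(u_n(0),\dots,u_n^{(m-1)}(0))$ to be a unit vector. By continuous dependence for linear differential equations, a subsequence converges to a non-zero solution $u$ of the limiting equation with $u(iy_k)=0$ for all $k$.

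The real and imaginary parts of $y\mapsto u(iy)$ are annihilated by $\prod_{j=1}^m(\partial_y+\mu_j)$ and have $m$ real zeros. By induction on $m$ and Rolle's theorem, a non-zero real solution has at most $m-1$ zeros. Hence $u=0$, a contradiction. □

*Remark 1* For $m=2$, the lemma says that a quotient of bandlimited functions with an imaginary period is constant. This fact underlies [7, 16]. For larger $m$, the shifts need not be commensurable, and no period is available.

### 2.3 Points at which a function of small type varies slowly

The next lemma is needed only for Theorem 12.

**Lemma 6** *There is an absolute constant $C_0$ with the following property. Let $H$ be an entire function with values in a Hilbert space, such that $\|H(z)\|=O(e^{\tau|z|})$ for some $\tau>0$. Then, for all large $X$,*

$$\sup_{D(x,20)}\|H\|\le e\,\|H(x)\|\tag{4}$$

*for every $x\in[-X,X]$ outside a set of measure at most $C_0\tau X$.*

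*Proof* We may assume that $H\not\equiv0$ and that $\tau$ is less than a small absolute constant. The function $s=\log\|H\|$ is subharmonic. Let $\mu$ be its Riesz measure restricted to $D(0,3X)$.

The circular means of $s$ increase with the radius. So, for large $X$, the mean of $|s|$ over $|z|=3X$ is at most $C\tau X$. By Jensen's formula, the total mass of $\mu$ satisfies the same bound. The Poisson–Jensen formula now gives

$$s(z)=\int\log|z-\zeta|\,d\mu(\zeta)+h(z),\qquad|\nabla h|\le C\tau\ \text{ on }D(0,2X).$$

Put $\tilde\zeta=\zeta+40i$ if $\operatorname{Im}\zeta\ge0$, and $\tilde\zeta=\zeta-40i$ otherwise. Let $x\in[-X,X]$ and $|z-x|<20$. Then $|z-\zeta|\le|z-\tilde\zeta|$. Using $\log|1+w|\le\operatorname{Re}w+|w|^2/2$, we get

$$s(z)-s(x)\le C\tau+20\Big|\int\frac{d\mu(\zeta)}{x-\tilde\zeta}\Big|+\int\Big(\frac{200}{|x-\tilde\zeta|^2}+\log\frac{|x-\tilde\zeta|}{|x-\zeta|}\Big)d\mu(\zeta).$$

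The last integrand is non-negative, and its integral over $x\in\mathbb R$ is bounded by an absolute constant. The last term therefore exceeds $1/3$ only on a set of measure at most $C\tau X$.

Split the middle integral according to the half-plane containing $\tilde\zeta$. The imaginary part of each piece has $L^1(\mathbb R)$ norm at most $C\tau X$, and the real part is its Hilbert transform up to sign. By Kolmogorov's weak type inequality, the middle term also exceeds $1/3$ only on a set of measure at most $C\tau X$. Outside these two sets, $s(z)-s(x)\le1$. □

### 2.4 The inertia bound of a set of bins

**Lemma 7** *Let $n=|\Omega|$.*

1. *If $A\subset\Omega$ and $(A+A)/2\subset\Omega$, then $\iota(\Omega)\ge|A|$.*
2. *$1\le\iota(\Omega)\le\lceil n/2\rceil$.*
3. *$\iota(\Omega)\ge2$ if and only if $\Omega$ contains three distinct bins in arithmetic progression.*
4. *If $n=2r+1$, then $\iota(\Omega)=r+1$ if and only if $\Omega$ is an arithmetic progression.*

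*Proof* (1) The quadratic form of an admissible matrix vanishes on $\mathbb C^A$. The matrix thus has at most $n-|A|$ positive eigenvalues.

(2) The lower bound follows from (1) with $|A|=1$. The midpoint of two consecutive bins is not a bin. Pair off consecutive bins and use a block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for each pair, with one zero block if $n$ is odd.

(3) If there is a progression, apply (1) to its endpoints. Otherwise, the identity minus the all-ones matrix is admissible and has $n-1$ positive eigenvalues.

(4) Let $\omega_0<\dots<\omega_{2r}$ be the bins and put $A=\{\omega_0,\omega_2,\dots,\omega_{2r}\}$. If $\Omega$ is a progression, apply (1) and (2).

Next, note that $(A+A)/2\subset\Omega$ forces $\Omega$ to be a progression. Indeed, $\omega_{2j+1}$ must then be the midpoint of its neighbours. The midpoint of $\omega_{2j-2}$ and $\omega_{2j+2}$ consequently lies strictly between $\omega_{2j-1}$ and $\omega_{2j+1}$, so it equals $\omega_{2j}$.

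If $\Omega$ is not a progression, there are thus even indices $p<q$ with $(\omega_p+\omega_q)/2\notin\Omega$. The cycle $\omega_p,\omega_{p+1},\dots,\omega_q,\omega_p$ has odd length $\ell$, so its adjacency matrix is invertible. After a change of sign if necessary, this matrix has at most $(\ell-1)/2$ non-positive eigenvalues. The other bins split into $(n-\ell)/2$ consecutive pairs. Adding the blocks from (2) gives $\iota(\Omega)\le r$. □

## 3 The main results

### 3.1 Recovery for all bandwidths

We first show that two states with the same samples produce a matrix with few non-positive eigenvalues.

**Proposition 8** *Let $\rho$ have finite rank and let $\sigma\in\mathcal C(\rho)\setminus\{\rho\}$. Let $A\subset\mathbb R$ be non-empty with $|A|\le|\Omega|+1$, and set*

$$M(x)=\big((K_\sigma-K_\rho)(x+ia,x+ib)\big)_{a,b\in A},\qquad x\in\mathbb R.$$

*Then $M(x)_{ab}=0$ whenever $(a+b)/2\in\Omega$. For all $x$ outside a discrete set, $M(x)$ has at most $\operatorname{rank}\rho$ non-positive eigenvalues.*

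*Proof* The first claim follows from Lemma 4. Let $K=K_\sigma-K_\rho$, and let $V$ be the span of the components of $\rho$ and $\sigma$.

Suppose that $\dim V\le|\Omega|$. For each $w$, the function $K(\cdot,w)\in V$ vanishes on $\bar w+2i\Omega$. Apply Lemma 5 to a basis of $V$ and to $\dim V$ of the numbers $2\omega$, $\omega\in\Omega$. It shows that $K(\cdot,w)=0$ for all $w$ outside a discrete set. Hence $K=0$, which contradicts $\sigma\ne\rho$.

So $\dim V\ge|A|$, and we can select $|A|$ linearly independent components. Let $P_\rho(x)$ and $P_\sigma(x)$ be the positive semidefinite matrices formed from $K_\rho$ and $K_\sigma$ at the points $x+iA$. By Lemma 5, the values of the selected components span $\mathbb C^A$ for all $x$ outside a discrete set. For these $x$, the matrix $P_\sigma(x)+P_\rho(x)$ is positive definite. Therefore $M(x)=P_\sigma(x)-P_\rho(x)$ is positive definite on $\ker P_\rho(x)$, which has codimension at most $\operatorname{rank}\rho$. □

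Conversely, an admissible matrix can be turned into a bandlimited counterexample.

**Proposition 9** *There are $B_0>0$ and finite rank states $\rho,\sigma$ on $\mathrm{PW}_{B_0}$ such that*

$$\operatorname{rank}\rho\le\iota(\Omega),\qquad S_\sigma=S_\rho\ \text{ on }\mathbb R\times\Omega,\qquad\operatorname{tr}\sigma<\operatorname{tr}\rho .$$

*Proof* We attach to each bin an exponential which dominates on its own line. Interference terms whose midpoint is not a bin can then be exchanged for terms with tiny coefficients.

*Step 1: the matrices.* Let $n=|\Omega|$ and $k=\iota(\Omega)$, and let $M$ be admissible with $k$ non-positive eigenvalues. Let $P$ be a large multiple of the corresponding spectral projection, so that the least eigenvalue $\delta$ of $P+M$ is positive. Write

$$P_{ab}=\sum_{j=1}^kp_{j,a}\overline{p_{j,b}}.$$

To control the trace, we add a point $a_*>2\max\Omega-\min\Omega$ and put $\Omega_*=\Omega\cup\{a_*\}$. Extend $P$ by setting $p_{j,a_*}=1$, and define $M_{aa_*}=-P_{aa_*}$ for $a\in\Omega$. Let $\mathcal E$ be the set of pairs $a<b$ in $\Omega_*$ whose midpoint is not in $\Omega$. It contains all pairs $(a,a_*)$, and all pairs $a<b$ with $M_{ab}\neq0$.

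*Step 2: functions which vanish at the bins.* For $(a,b)\in\mathcal E$ with midpoint $m$, and for $T>0$, put

$$q_{ab}(y)=\prod_{c\in\Omega}\Big(1-e^{-2T|c-m|}\,e^{2T\operatorname{sgn}(c-m)(y-m)}\Big)=1+\sum_{s=-n}^n\gamma_{abs}\,e^{2sT(y-m)} .$$

The factor indexed by $c$ vanishes at $y=c$, so $q_{ab}=0$ on $\Omega$. Since $m\notin\Omega$, we have $\sum_s|\gamma_{abs}|\to0$ as $T\to\infty$. If $b=a_*$, then $m>\max\Omega$, and so

$$\gamma_{aa_*s}=0\qquad\text{for }s\ge0 .\tag{5}$$

Write $M_{ab}\gamma_{abs}=\beta_{abs}\theta_{abs}$ with $\beta_{abs}\ge0$ and $|\theta_{abs}|=1$. Fix $T$ so large that $\sum\beta_{abs}<\delta$. Here and below, sums involving $\beta_{abs}$ run over $(a,b)\in\mathcal E$ and $|s|\le n$.

*Step 3: an identity between sums of squares.* For $N>0$ and $a\in\Omega_*$, define

$$e_a(z)=e^{-2iNaz-Na^2},\qquad e_{a,s}(z)=e_a(z)\,e^{-isTz-sTa},\qquad u_j=\sum_{a\in\Omega_*}p_{j,a}e_a .$$

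At $z=x+iy$, we have

$$|e_{a,s}|^2=e^{2Ny^2}e^{-2N(y-a)^2+2sT(y-a)},\qquad e_{a,s}\overline{e_{b,s}}=e_a\overline{e_b}\,e^{sT(2y-a-b)} .\tag{6}$$

The function $2\operatorname{Re}\sum_{(a,b)\in\mathcal E}M_{ab}\,q_{ab}(y)\,e_a\overline{e_b}$ vanishes on $\mathbb R+i\Omega$. Add it to $\sum_j|u_j|^2$ and complete the squares. The terms $e_a\overline{e_{a_*}}$ with coefficient $P_{aa_*}+M_{aa_*}$ drop out. On $\mathbb R+i\Omega$, we obtain

$$\sum_{j=1}^k|u_j|^2=\sum_{a,b\in\Omega}(P+M)_{ab}\,e_a\overline{e_b}+\sum\beta_{abs}\,|\theta_{abs}e_{a,s}+e_{b,s}|^2-R,\tag{7}$$

where

$$R=\sum\beta_{abs}\big(|e_{a,s}|^2+|e_{b,s}|^2\big)-k|e_{a_*}|^2.$$

The function $R$ depends only on $y$.

We seek real numbers $t_a$ such that $R=\sum_{a\in\Omega}t_a|e_a|^2$ on $\mathbb R+i\Omega$. By (6), this is the linear system

$$\sum_{a\in\Omega}e^{-2N(c-a)^2}t_a=e^{-2Nc^2}R(c),\qquad c\in\Omega .$$

As $N\to\infty$, its matrix tends to the identity, and each right-hand side tends to a number in $[0,\sum\beta_{abs}]$. Fix $N$ so large that the system has a solution with all $t_a<\delta$, and that $2N(a_*-\max\Omega)>nT$.

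The $\Omega\times\Omega$ matrix $P+M-\operatorname{diag}(t_a)$ is positive definite. Factoring it turns (7) into

$$\sum_{j=1}^k|u_j|^2=\sum_l|v_l|^2\qquad\text{on }\mathbb R+i\Omega ,\tag{8}$$

with finitely many exponential sums $v_l$. Each $u_j$ contains the exponential $e^{-i\nu z}$ with $\nu=2Na_*$. By (5) and the choice of $N$, the $v_l$ contain only exponentials with $\nu<2Na_*$.

*Step 4: the states.* Choose $\eta>0$ smaller than all gaps between the distinct numbers $\nu/(2\pi)$ which occur. For $\xi_0>0$, put

$$h(z)=\int_{\xi_0}^{\xi_0+\eta}e^{-2\pi i\xi z}\,d\xi.$$

Let $\rho$ and $\sigma$ be the states with components $hu_j$ and $hv_l$, respectively. They are bandlimited, and $\operatorname{rank}\rho\le k$. By (2) and (8), their spectrograms agree on $\mathbb R\times\Omega$. Finally, (1) gives

$$\Big\|\mathcal U^{-1}\Big(h\sum_\nu c_\nu e^{-i\nu z}\Big)\Big\|^2=\frac1{\sqrt2}\sum_\nu|c_\nu|^2\int_{\xi_0}^{\xi_0+\eta}e^{2\pi(\xi+\nu/(2\pi))^2}d\xi .$$

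As $\xi_0\to\infty$, the integral with the largest $\nu$ dominates the others. Hence $\operatorname{tr}\sigma/\operatorname{tr}\rho\to0$, and it suffices to fix a large $\xi_0$. □

**Theorem 10** (Main result; cf. Theorem 3) *Let $\Omega\subset\mathbb R$ be finite and non-empty, and let $r\ge1$ be an integer. The following are equivalent.*

1. *$r<\iota(\Omega)$.*
2. *For every $B>0$, every state $\rho$ on $\mathrm{PW}_B$ of rank at most $r$ satisfies $\mathcal C(\rho)=\{\rho\}$.*
3. *For every $B>0$, PhaseLift recovers every state on $\mathrm{PW}_B$ of rank at most $r$.*

*Proof* If (2) fails, Proposition 8 with $A=\Omega$ yields an admissible matrix with at most $r$ non-positive eigenvalues. Thus (1) implies (2). Clearly, (2) implies (3). If (1) fails, Proposition 9 shows that recovery fails for every $B\ge B_0$. □

Combining the theorem with Lemma 7 gives the following.

**Corollary 11** (Cf. Theorem 2) *For $r=1$, the statements of Theorem 10 hold if and only if $\Omega$ contains three distinct bins in arithmetic progression. For general $r$, they require $|\Omega|\ge2r+1$. When $|\Omega|=2r+1$, they hold if and only if the bins are equally spaced.*

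### 3.2 Closely spaced bins

**Theorem 12** *For each integer $r\ge1$, there is $c_r>0$ such that the following holds for all $B>0$. If $\Omega$ contains $2r+1$ bins in an interval of length $c_r/B$, then $\mathcal C(\rho)=\{\rho\}$ for every state $\rho$ on $\mathrm{PW}_B$ of rank at most $r$. If $|\Omega|\le2r$, this conclusion is false.*

*Proof* Let $\sigma\in\mathcal C(\rho)$, and collect its components in an $\ell^2$-valued entire function $\mathbf G$. Choose linearly independent $H_1,\dots,H_r\in\mathrm{PW}_B$ whose span contains the components of $\rho$. Keep only the $2r+1$ given bins.

Put $c_r=\varepsilon^2/(2\pi)$, where $\varepsilon\in(0,1/8)$ will depend only on $r$. Make the substitution $z\mapsto i\min\Omega+\varepsilon z/(2\pi B)$ in all functions. Afterwards, $\mathbf G$ and the $H_j$ are $O(e^{\varepsilon|z|})$, and the bins lie in $[0,\varepsilon]$. Below, $C$ denotes constants which depend only on $r$.

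The function $k(z,w)=(K_\sigma-K_\rho)(z,\bar w)$ is entire on $\mathbb C^2$. By Lemma 4, it vanishes on the lines $z-w=2i\omega$, $\omega\in\Omega$. Define $W_j$, $\alpha_j$ and $\mathcal L_j$ as in (3). Let $\tilde{\mathcal L}_j$ be the operator obtained by replacing each coefficient $\alpha(w)$ with $\overline{\alpha(\bar w)}$. For $0\le p,q\le r$, let $k_{pq}$ result from applying $\mathcal L_p$ in $z$ and $\tilde{\mathcal L}_q$ in $w$ to $k$. Since $\mathcal L_r$ annihilates the components of $\rho$,

$$k_{rr}(z,w)=\big\langle\mathcal L_r\mathbf G(z),\mathcal L_r\mathbf G(\bar w)\big\rangle .\tag{9}$$

Let $\mathbf J(z)$ be the vector of all partial derivatives of $k$ of order at most $2r$, evaluated at $(z,z)$. The $r+2$ functions

$$W_1,\ \dots,\ W_r,\quad W_r\,\mathcal L_r\mathbf G,\quad\mathbf J$$

are entire and $O(e^{(r+1)\varepsilon|z|})$. If $\varepsilon$ is small, Lemma 6 provides a real point at which all of them satisfy (4). After a real translation, this point is $0$. Put $\kappa=\|\mathbf J(0)\|$.

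By (4) and Schwarz's lemma, $|W_j|\ge|W_j(0)|/2>0$ on $D(0,2)$. On this disc, we therefore have

$$|\alpha_j|\le C,\qquad\|\mathcal L_r\mathbf G\|\le C\|\mathcal L_r\mathbf G(0)\|,\qquad\|\mathbf J\|\le C\kappa .$$

The first and third bounds, with Cauchy's estimates, give

$$|k_{pq}(z,z)|\le C\kappa,\qquad|z|\le1,\quad0\le p,q\le r .\tag{10}$$

In particular, $\|\mathcal L_r\mathbf G(0)\|^2=k_{rr}(0,0)\le C\kappa$. The second bound and (9) now show that $|k_{rr}|\le C\kappa$ on the closed unit bidisc.

Integrate the equation $(\partial_z-\alpha_p(z))k_{p-1,r}=k_{pr}$ along the segment from $w$ to $z$, with the initial value bounded by (10). Doing so for $p=r,\dots,1$ gives $|k_{0r}|\le C\kappa$ on the bidisc. The same argument in $w$ then yields

$$|k(z,w)|\le C\kappa,\qquad|z|,|w|\le1 .\tag{11}$$

Now write

$$k(z,w)=g(z,w)\prod_{\omega\in\Omega}(z-w-2i\omega)$$

with $g$ entire. When $|z|=1$ and $|w|\le1/4$, each linear factor has modulus at least $1/2$. By (11) and the maximum principle, $|g|\le C\kappa$ for $|z|\le1$ and $|w|\le1/4$. The product has $2r+1$ factors, so its derivatives of order at most $2r$ at the origin are bounded by $C\varepsilon$. Leibniz's rule gives $\kappa\le C\varepsilon\kappa$. For small $\varepsilon$, this forces $\kappa=0$. Then $k=0$ by (11), and $\sigma=\rho$.

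For the last claim, let $|\Omega|\le2r$. Choose a non-zero $h\in\mathrm{PW}_{B/2}$ and $\nu_0<\dots<\nu_{2r}$ in $[-\pi B,\pi B]$. There are real numbers $d_j$, not all zero, such that

$$\sum_jd_je^{2\nu_j\omega}=0,\qquad\omega\in\Omega .\tag{12}$$

After a change of sign, at most $r$ of them are negative. Use the functions $|d_j|^{1/2}h(z)e^{-i\nu_jz}$ with $d_j<0$ as components of $\rho$, and those with $d_j>0$ as components of $\sigma$. These functions are linearly independent, so $\sigma\ne\rho$. By (12), $\sigma\in\mathcal C(\rho)$. □

*Remark 2* Suppose that $|\Omega|\ge3$ and that $\Omega$ contains no three-term progression. Then PhaseLift recovers all of $\mathrm{PW}_B$ for small $B$ and fails for large $B$. We do not determine the bandwidth at which the change occurs.

### 3.3 Convex recovery at fourfold redundancy

By Corollary 11, trace minimisation cannot recover all bandlimited signals from two bins. A different linear objective can. For $c\in\mathbb R$, define the *energy in the bin* $c$ by

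$$E_c(\sigma)=\int_{\mathbb R}S_\sigma(x,c)\,dx=\operatorname{tr}(A_c\sigma A_c).$$

Here $A_c$ is the Fourier multiplier with symbol $2^{1/4}e^{-\pi(\xi-c)^2}$, which is bounded and invertible on $\mathrm{PW}_B$.

**Theorem 13** *Let $B>0$, let $r\ge1$ be an integer, and let $\omega_j=\omega_0+j\tau$ with $\omega_0\in\mathbb R$ and $\tau\in\mathbb R\setminus\{0\}$. Let $\Omega=\{\omega_0,\dots,\omega_{2r-1}\}$. Then every state $\rho$ on $\mathrm{PW}_B$ of rank at most $r$ is the only minimiser of $E_{\omega_{2r}}$ on $\mathcal C(\rho)$.*

*In particular, for any two distinct bins $\omega_0,\omega_1$ and any $f\in\mathrm{PW}_B$, the only minimiser of $E_{2\omega_1-\omega_0}$ on $\mathcal C(f\otimes f)$ is $f\otimes f$.*

*Proof* Let $\sigma\in\mathcal C(\rho)\setminus\{\rho\}$. Apply Proposition 8 with $A=\{\omega_0,\omega_2,\dots,\omega_{2r}\}$. All entries of the $(r+1)\times(r+1)$ matrix $M(x)$ vanish, except possibly the diagonal entry at $\omega_{2r}$. For $x$ outside a discrete set, $M(x)$ has at most $r$ non-positive eigenvalues, so that entry is positive. By (2),

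$$S_\sigma(x,\omega_{2r})>S_\rho(x,\omega_{2r})$$

for almost every $x$. Integration gives $E_{\omega_{2r}}(\sigma)>E_{\omega_{2r}}(\rho)$. □

*Remark 3* No method recovers all states of rank $r$ from fewer bins. Given $2r-1$ bins, solve (12) with $2r$ frequencies. By Descartes's rule of signs, the $d_j$ alternate in sign, so both resulting states have rank $r$.

We close by showing that exact recovery persists in the limit of small noise. No rate, and no uniformity in $\rho$, is claimed.

**Corollary 14** *Let $E$ be the trace or one of the energies $E_c$, and suppose that $\rho$ is the only minimiser of $E$ on $\mathcal C(\rho)$. Let $y_n:\Lambda\to\mathbb R$ satisfy $\sup_\Lambda|y_n-S_\rho|\le\varepsilon_n$, where $\varepsilon_n\to0$. Then $E$ attains its minimum on*

$$\{\sigma\text{ a state on }\mathrm{PW}_B:\ \sup\nolimits_\Lambda|S_\sigma-y_n|\le\varepsilon_n\},$$

*and any sequence of minimisers $\sigma_n$ converges to $\rho$ in trace norm.*

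*Proof* Write $E(\sigma)=\operatorname{tr}(A\sigma A)$ with $A$ positive, bounded and invertible. Give the trace class its weak-∗ topology as the dual of the compact operators. Each sample of $S_\sigma$ is then continuous in $\sigma$. On the set of states, $E$ is lower semicontinuous and has sequentially compact sublevel sets. Since $\rho$ is feasible, minimisers exist and $E(\sigma_n)\le E(\rho)$.

Every limit point $\sigma$ of $(\sigma_n)$ lies in $\mathcal C(\rho)$ and satisfies $E(\sigma)\le E(\rho)$, so it equals $\rho$. Hence $A\sigma_nA\to A\rho A$ weakly, and the traces converge by lower semicontinuity. For positive operators, these two facts imply convergence in trace norm [20, Chapter 2]. Multiplying by $A^{-1}$ on both sides completes the proof. □
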